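# When Does a Static Nonlinearity Count as a Block in the Secant Condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a negative feedback loop of $n$ output feedback passive blocks, a sector nonlinearity raises the exponent in the secant stability condition from $n$ to $n+1$. Arcak [1] showed that the exponent remains $n$ if the nonlinearity is time-invariant and is preceded by a first-order lag. We determine how far this extends when the lag is replaced by another strictly proper linear block, the remaining blocks being arbitrary and possibly nonlinear. The exponent $n$ is valid for all loop lengths only for lags. For nondecreasing nonlinearities it is valid exactly for lags with a nonnegative memory kernel. When the peak gain of the block equals its passivity gain, the exact exponent is $n+\mu+o(1)$ with $0\le\mu\le1$, and $\mu=1$ if and only if the peak is attained at a nonzero frequency. Finally, for each $n\ge2$ we give examples in which a second-order block, or a lag placed on the other side of the nonlinearity, makes $n+1$ exact.

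## Main Result

This note grew out of the Popov criterion in [1, Corollary 2], in which one linear block absorbs a nonlinearity while all other blocks remain unspecified. Theorem 1 identifies the blocks that can do this and measures the loss for the others. Explicit examples follow as corollaries.

Consider $n\ge2$ scalar-input, scalar-output blocks $H_i$ with the *output feedback passivity* (OFP) property
$$\dot V_i\le-y_i^2+u_iy_i,\tag{1}$$
connected by
$$u_1=-\kappa\,\phi(y_n),\qquad u_i=y_{i-1},\quad i=2,\dots,n.\tag{2}$$
We have scaled the signals so that all passivity gains are one. Thus $\kappa>0$ stands for the product $\kappa\gamma_1\cdots\gamma_n$ of [1].

The blocks $H_1,\dots,H_{n-1}$ range over all locally Lipschitz systems $\dot x_i=f_i(x_i,u_i)$, $y_i=g_i(x_i)$ that satisfy (1) with a $C^1$, positive definite, radially unbounded $V_i$. The last block is a minimal realization, with a positive definite quadratic $V_n$, of a fixed stable real rational function $H\ne0$ satisfying
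$$\operatorname{Re}H(j\omega)\ge|H(j\omega)|^2\quad\text{for all }\omega.\tag{3}$$
The nonlinearity ranges over one of two classes. The class $\mathcal S$ consists of the globally Lipschitz functions with $0\le s\phi(s)\le s^2$, and $\mathcal M$ consists of its nondecreasing members.

Lemma 1 below shows that, given $H$ and the class, there is a sharp threshold $K_n\le\infty$. If $\kappa<K_n$, every such loop is stable, in the sense that for some constant $C$ all its solutions satisfy
$$\sum_iV_i(x_i(T))+\int_0^T\sum_iy_i^2\,dt\le C\sum_iV_i(x_i(0)),\qquad T\ge0.\tag{4}$$
If $\kappa>K_n$, some such loop has a periodic solution with nonzero outputs.

Put $\sigma(\nu)=\sec(\pi/\nu)^\nu$, which decreases strictly from $\sigma(2)=\infty$ to $1$. The results of [1] give $K_n\ge\sigma(n+1)$ for every $H$, and $K_n\ge\sigma(n)$ when $H$ is a first-order lag.

By (3), $Z=1/H-1$ is positive real. For strictly proper $H$ we can therefore write
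$$Z(s)=\tau s+c-\int_0^\infty h(t)e^{-st}dt,\qquad\tau>0,\quad \operatorname{Re}s>0,\tag{5}$$
with $h$ continuous. The block then reads $\tau\dot y=-(1+c)y+h*y+u$. We call $H$ *absorbing for $\mathcal S$* if $h\equiv0$, that is, if $H$ is a lag. We call it *absorbing for $\mathcal M$* if $h\ge0$.

**Theorem 1.** *Let $H\neq 0$ be stable and strictly proper and satisfy (3). Fix either class $\mathcal S$ or $\mathcal M$.*

*(a) $K_n\ge\sigma(n)$ holds for all $n\ge2$ if and only if $H$ is absorbing.*

*Suppose, further, that $\max_\omega|H(j\omega)|=1$. Then $K_n=\sigma(n+\mu_n)$, where $\mu_n\in[0,1]$ converges to a limit $\mu$, and the following hold.*

*(b) If $H$ is absorbing, then $\mu_n=0$ for every $n\ge2$. Otherwise $\mu_n>0$ for every $n\ge2$, and $\mu>0$.*

*(c) $\mu=1$ if and only if $|H(j\omega_0)|=1$ for some $\omega_0\ne0$.*

*(d) If equality holds in (3) at all frequencies and $H$ is not a lag, then $\mu_n=1$ for all sufficiently large $n$.* $\Box$

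We defer the proof to the appendix. The number $\mu_n$ is the fraction of a block for which the nonlinearity counts. The assumption on the peak gain holds, for instance, whenever $H(0)=1$. Without it, the small-gain bound $K_n\ge1/\|H\|_\infty$ supersedes the secant condition in long loops.

As an illustration, let $h\ge0$, $h\not\equiv0$ and $\int h=c$. This describes a pool that exchanges material with side compartments. Here $Z(0)=0$ and $\operatorname{Re}Z(j\omega)>0$ for $\omega\neq0$. Hence $\mu=0$ for the class $\mathcal M$, while $0<\mu<1$ for the class $\mathcal S$.

The secant condition and its Popov relaxation for chains of lags are due to Tyson and Othmer [2]. The extension to OFP blocks is in [3, 1, 4]. Later work includes a tight description of cascades of incrementally OFP blocks [5], more general cyclic criteria for linear blocks [6, 7], and the merging of blocks to lower the exponent in power network models [8]. To our knowledge, the threshold for a prescribed block followed by a time-invariant nonlinearity has not been determined.

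Sufficiency in (a) rests on the inequalities of Popov and of Zames and Falb [9]. Necessity in (a) is detected at $n=2$, and is close to converse passivity theorems [10] and to the maximality of Zames–Falb multipliers [11]. The main new content is in (b)–(d) and in the examples below.

Our tool is the scaled graph of the last two elements of the loop, a non-incremental form of the graph used in [12, 5]. A *pair* is $(a,v)$ with $a\ne0$ and $v=\phi(Ha)$, for some $\phi$ in the class. We allow $a\in L_2(\mathbb R)$. We also allow periodic $a$, in which case $Ha$ is the periodic response and inner products are time averages. Define $z=z(a,v)$ by
$$|z|=\frac{\|v\|}{\|a\|},\qquad\operatorname{Re}z=\frac{\langle a,v\rangle}{\|a\|^2},\qquad\operatorname{Im}z\ge0,$$
and let $\mathcal G$ be the closure of the set of these points. It lies in the unit disc. Since $H$ is stable and $\phi$ is Lipschitz, every $z(a,v)$ is a limit of points with the same $\phi$ and smooth periodic $a$. Indeed, one can smooth $a$ and, in the $L_2$ case, truncate it and repeat it with a long period.

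**Lemma 1.** *Let $H$ be stable and proper and satisfy (3). The threshold $K_n$ exists, and*
$$\frac1{K_n}=\max_{z\in\mathcal G}F_n(z),\qquad F_n(z):=|z|\,\max\Big\{0,\cos\frac{\pi-\arg z}{n-1}\Big\}^{n-1}.\tag{6}$$
*If a pair satisfies $\kappa F_n(z(a,v))>1$, a periodic solution can be produced with the $\phi$ of that pair and with second-order blocks $H_1,\dots,H_{n-1}$.* $\Box$

Long loops are governed by the single number
$$\ell:=\sup_{a\neq v}\frac{\|a-v\|^2}{\|a\|^2-\|v\|^2}=\sup_{z\in\mathcal G,\ z\ne1}\frac{|1-z|^2}{1-|z|^2}.\tag{7}$$
This is the non-incremental form of the constant that adds under composition of averaged operators [13]. For a pair we write throughout
$$y=Ha,\quad e=a-y,\quad w=y-v,\quad P=\langle e,y\rangle,\quad Q=\langle w,v\rangle.$$
Then $P\ge0$ by (3), and $Q\ge0$ by the sector condition. Expanding the norms gives
$$\begin{aligned}\|a\|^2-\|v\|^2&=\|e\|^2+\|w\|^2+2P+2Q,\\ 2(\|a\|^2-\|v\|^2)-\|a-v\|^2&=\|e-w\|^2+4P+4Q.\end{aligned}\tag{8}$$
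Hence $\ell\le2$. The choice $\phi=0$ gives $\ell\ge1$.

**Lemma 2.** *In the setting of Lemma 1, suppose $H(j\omega_0)=1$ for some finite $\omega_0$. Then $K_n=\sigma(n+\mu_n)$ with $\mu_n\in[0,1]$, and $\mu_n\to\ell-1$.* $\Box$

Both lemmas are proved in the appendix.

## Three Limits of the Popov Criterion

In this section and in the proof of Theorem 1(d), let $\theta=\pi/(n+1)$ and $\lambda=\tan^2\theta$. The point $z_*=\cos^2\theta\,e^{2j\theta}$ satisfies $F_n(z_*)=1/\sigma(n+1)$. Thus $z_*\in\mathcal G$ implies $K_n=\sigma(n+1)$. A pair gives this point if
$$a=(1-\lambda)v+2w,\qquad\langle v,w\rangle=0,\qquad\|w\|^2=\lambda\|v\|^2,\tag{9}$$
because then $\|a\|=(1+\lambda)\|v\|$ and $\cos\arg z=(1-\lambda)/(1+\lambda)=\cos2\theta$.

We first show that one additional state can remove the whole improvement, at any prescribed loop length.

**Corollary 1.** *Let $n\ge2$, $\phi(s)=\max\{s,0\}$, and*
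$$H(s)=\frac{s}{s^2+s+\epsilon},\qquad0<4\epsilon\le\min\{1,\lambda^2\}.$$
*For every $\kappa>\sigma(n+1)$ there are blocks $H_1,\dots,H_{n-1}$ for which (2) has a periodic solution with nonzero outputs.* $\Box$

**Proof:** The block satisfies (3) with equality. Define $y$ by $y(0)=0$, $\dot y(0)=1$ and
$$\ddot y+\lambda\dot y+\epsilon y=0\quad(t>0),\qquad\ddot y-\dot y+\epsilon y=0\quad(t<0).$$
Both characteristic polynomials have real roots, so $y$ has the sign of $t$. It decays in both time directions. Therefore $v=\phi(y)$ and $w=y-v$ are the restrictions of $y$ to $t>0$ and $t<0$, and
$$\|v\|^2=\frac1{2\lambda\epsilon},\qquad\|w\|^2=\frac1{2\epsilon}.$$
The continuous function $a=(1-\lambda)v+2w$ satisfies $\dot a=\ddot y+\dot y+\epsilon y$, so $y=Ha$. Hence (9) holds, and Lemma 1 applies. $\Box$

For $n=2$, replacing the lag by $s/(s+1/2)^2$ thus lowers the threshold from $\infty$ to exactly $8$.

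The order of the lag and the nonlinearity is equally important.

**Corollary 2.** *Let $n\ge2$, $H_n(s)=1/(s+1)$ and $\phi(s)=\max\{s,0\}$. Move $\phi$ in front of the lag, so that $u_n=\phi(y_{n-1})$ and $u_1=-\kappa y_n$. The threshold of this loop is exactly $\sigma(n+1)$.* $\Box$

**Proof:** Stability for $\kappa<\sigma(n+1)$ is shown in [1]. The construction of periodic solutions in Lemma 1 applies without change to pairs $v=H_n\phi(a)$. Take
$$v(t)=\begin{cases}e^{\lambda t},&t<0,\\ e^{-t},&t>0,\end{cases}\qquad a(t)=-(1+\lambda)\operatorname{sgn}(t)\,v(t).$$
Then $\dot v+v=\phi(a)$, $|z|=1/(1+\lambda)$ and $\cos\arg z=(1-\lambda)/(1+\lambda)$. Thus $z=z_*$. $\Box$

Finally, an arbitrarily small feedthrough term removes almost all of the improvement in long loops.

**Corollary 3.** *Let $H(s)=(1+bs)/(1+s)$ with $0<b<1$, and take the class $\mathcal S$. Then, as $n\to\infty$,*
$$K_n=\sigma\Big(n+\frac{1-b}{1+b}+o(1)\Big).\qquad\Box$$

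**Proof:** Condition (3) holds and $H(0)=1$. Put $m=(1-b)/(1+b)$. By Lemma 2 it suffices to show that $\ell=1+m$.

Writing $a=x+\dot x$ and $y=x+b\dot x$, we find $\|a\|^2-\|y\|^2=(1-b^2)\|\dot x\|^2=\|e\|^2/m$. Hence
$$\|a-v\|^2\le(1+m)\big(\|e\|^2/m+\|w\|^2\big)\le(1+m)(\|a\|^2-\|v\|^2).$$

For the reverse inequality, take $x=e^t$ and $v=0$ on $t<0$, and $x=e^{-\delta t}$ and $v=y$ on $t>0$. As $\delta\to0$,
$$\|a-v\|^2=2+O(\delta),\qquad\|a\|^2-\|v\|^2=1+b+O(\delta),$$
so the ratio tends to $1+m$.

These signals are limits of pairs. Approximate $y$ in $L_2$ by a finite step function $\tilde y$ whose nonzero values on $t<0$ differ from those on $t>0$. Some $\phi\in\mathcal S$ maps the first set of values to zero and fixes the second. Since $H^{-1}$ is bounded on $L_2$, the pair $(H^{-1}\tilde y,\phi(\tilde y))$ approximates $(a,v)$. $\Box$

## The Exact Shortage of Passivity in a Cascade

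Now open the loop, and consider the cascade $H_1,\dots,H_{n-1},H,\phi$ with input $u$ and output $v$. The estimate of [1, Corollary 3] for its shortage of passivity is $1/\sigma(n+2)$ if $\phi$ is counted as a block, and $1/\sigma(n+1)$ if it is absorbed. The exact value is $1/K_{n+1}$, so all the results above transfer to cascades.

**Corollary 4.** *In the setting of Lemma 1, let $n\ge1$. If $\delta>1/K_{n+1}$, every such cascade satisfies*
$$\int_0^T(uv+\delta u^2)\,dt\ge-C\sum_iV_i(x_i(0))$$
*with $C$ independent of $u$, $T$ and the initial state. If $0<\delta<1/K_{n+1}$, some such cascade does not.* $\Box$

**Proof:** In the first case put $\kappa=1/\delta$. If the integral is negative, then $\|u\|^2\le\langle u,-\kappa v\rangle$ on $[0,T]$. This is the integrated OFP inequality of an additional block with input $-\kappa v$ and output $u$. The stability proof of Lemma 1 uses nothing else about such a block. It therefore bounds $\|u\|^2+\|v\|^2$ by a multiple of the initial storage.

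In the second case, take a periodic solution of a loop with $n+1$ blocks and $K_{n+1}<\kappa<1/\delta$, and delete its first block. Then $\langle u,v\rangle\le-\|u\|^2/\kappa$, so the integral tends to $-\infty$. $\Box$

## APPENDIX: Proofs of the Lemmas and of Theorem 1

### Proof of Lemma 1

Define $K_n$ by (6).

*Stability.* We first note that $F_n$ is nondecreasing in $\operatorname{Im}z\ge0$ for fixed $\operatorname{Re}z$. For $n=2$ it equals $\max\{0,-\operatorname{Re}z\}$. For $n\ge3$, $z=\rho e^{j\alpha}$, $0<\alpha<\pi$ and $\vartheta=(\pi-\alpha)/(n-1)$,
$$\frac{\partial\log F_n}{\partial\operatorname{Im}z}=\frac{\sin(\alpha+\vartheta)}{\rho\cos\vartheta}\ge0.$$

Fix a loop with $\kappa<K_n$. Put $v=\phi(y_n)$, $y_0=-\kappa v$, $\beta=\sum_iV_i(x_i(0))$ and $E=\int_0^T\sum_{i=1}^ny_i^2\,dt$. It suffices to prove $E\le C\beta$ on every interval of existence, since (1) then gives (4) and global existence.

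If this fails, there are solutions and horizons with $\beta/E\to0$. Divide the signals by $\sqrt E$, and pass to a subsequence along which their Gram matrix in $L_2[0,T]$ converges. Vectors with the limiting Gram matrix satisfy $\|y_i\|^2\le\langle y_i,y_{i-1}\rangle$ for $1\le i\le n$. Hence
$$\|v\|\le\|y_n\|\le\dots\le\|y_1\|\le\kappa\|v\|,$$
and none of them is zero.

We now use Sontag's angle argument [3]. The angle $\alpha_i\in[0,\pi/2)$ between $y_{i-1}$ and $y_i$ satisfies $\|y_i\|\le\|y_{i-1}\|\cos\alpha_i$. With $z=z(y_{n-1},v)$, the triangle inequality for angles gives $\alpha_1+\dots+\alpha_{n-1}\ge\pi-\arg z$. Concavity of $\log\cos$ yields $\kappa F_n(z)\ge1$.

On the other hand, for each solution in the sequence let $a$ equal $y_{n-1}$ on $[0,T]$ and zero elsewhere, and put $\tilde v=\phi(Ha)$. The free response of $H$ has squared norm at most $\beta$, so $\|\tilde v-v\|=O(\sqrt\beta)$ on $[0,T]$. Consequently $z(a,\tilde v1_{[0,T]})\to z$. Restoring the tail of $\tilde v$ leaves the real part of this point unchanged and does not decrease its imaginary part. Therefore $F_n(z)\le1/K_n$, which contradicts $\kappa<K_n$.

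*Periodic solutions.* Suppose $\kappa F_n(z(a,v))>1$. We may assume that $a$ is smooth and periodic, with period $2\pi/\omega$, so that $v$ is Lipschitz. Take a plane of Lipschitz functions of this period that contains $a$ and $v$. Put $\vartheta=(\pi-\arg z)/(n-1)$, and define $q>0$ by $q^{n-1}\kappa\|v\|=\|a\|$. Then $q<\cos\vartheta$.

Starting from $y_0=-\kappa v$, obtain $y_i$ from $y_{i-1}$ by rotating it through $\vartheta$ towards $a$ and multiplying by $q$. Then $y_{n-1}=a$, and each $y_i(y_{i-1}-y_i)$ has positive mean.

For small $\epsilon>0$, the periodic solution of
$$\dot W=-2\epsilon W+y_i(y_{i-1}-y_i)$$
is positive, because it equals that mean divided by $2\epsilon$, plus $O(1)$. Let $\xi(t)=\sqrt{2W(t)}\,(\cos\omega t,\sin\omega t)^T$. On $\mathbb R^2$ define the Lipschitz map
$$g(x)=\chi(|x|)\,y_i\Big(\frac{\arg x}{\omega}\Big)\frac{x}{|x|^2},$$
where $\chi$ is smooth, has compact support in $(0,\infty)$, and equals one on the range of $|\xi|$. Take as $H_i$ the system
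$$\dot x=\begin{bmatrix}-\epsilon&-\omega\\ \omega&-\epsilon\end{bmatrix}x+g(x)(u-y),\qquad y=x^Tg(x).$$
It satisfies (1) with $V_i=|x|^2/2$, even with the additional dissipation $\epsilon|x|^2$. With input $y_{i-1}$ it has the solution $x=\xi$ and output $y_i$. These solutions, together with the periodic response of $H$, close the loop. $\Box$

### Proof of Lemma 2

We first use a concatenation argument, as in [14], to prove:

$(*)$ *If $z_0\in\mathcal G\setminus\{1\}$ lies on the circle $|1-z|^2=m(1-|z|^2)$, then $\mathcal G$ contains the upper arc of this circle from $z_0$ to $1$.*

Take a smooth periodic pair with $|Ha|\le R$. Continue $\phi$ with slope one outside $[-R,R]$. This preserves the pair and the class, and gives $|\phi(s)-s|\le R$ for all $s$.

Apply the input $a$ for a time $T$, then $M\cos\omega_0t$ for a time proportional to $T/M^2$, and then zero. Let $T\to\infty$ and afterwards $M\to\infty$. The transients contribute only a bounded amount for each $M$. After division by $T$, the three inner products therefore tend to
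$$\|a\|^2+q,\qquad\langle a,v\rangle+q,\qquad\|v\|^2+q,$$
where $q\ge0$ can be prescribed. The ratio in (7) does not depend on $q$, and the corresponding point moves continuously to $1$ as $q\to\infty$. Taking closures proves $(*)$.

Applied to $z_0=0$, $(*)$ puts $\cos(\pi/n)e^{j\pi/n}$ in $\mathcal G$. Hence $K_n\le\sigma(n)$. Together with $K_n\ge\sigma(n+1)$, this gives $\mu_n\in[0,1]$.

For $z=e^{-u+j\alpha}$, the circle in $(*)$ is $\cosh u-\cos\alpha=m\sinh u$. Near $1$ this reads $u=\alpha^2/(2m)+O(\alpha^4)$. For fixed $z_0$ and large $n$, choosing $\alpha=\pi m/(n-1+m)$ gives
$$\log K_n\le\frac{\pi^2}{2(n-1+m)}+O(n^{-3}).$$

At a maximizer in (6) we have $u\le\log K_n=O(1/n)$ and $1-\cos\alpha\le\ell\sinh u$. Thus $\alpha^2\le2u(\ell+O(1/n))$. Using $-\log\cos x\ge x^2/2$ and the Cauchy–Schwarz inequality,
$$\log K_n\ge\frac{\alpha^2}{2(\ell+O(1/n))}+\frac{(\pi-\alpha)^2}{2(n-1)}\ge\frac{\pi^2}{2(n-1+\ell+O(1/n))}.$$
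Since $\log\sigma(\nu)=\pi^2/(2\nu)+O(\nu^{-3})$ and $m$ can be arbitrarily close to $\ell$, it follows that $\mu_n\to\ell-1$. $\Box$

### Proof of Theorem 1

**Part (a).** Let $H$ be absorbing. Since $Z(s)\ge0$ for $s>0$, letting $s\to0$ in (5) gives $\int h\le c$. For a periodic pair, $\langle\dot y,\phi(y)\rangle=0$, and hence
$$\langle e,v\rangle=\Big(c-\int_0^\infty h\Big)\langle y,v\rangle+\int_0^\infty h(t)\,\langle y-y(\cdot-t),\phi(y)\rangle\,dt.$$
For the class $\mathcal S$ the last term is absent. For $\mathcal M$ it is nonnegative, because a primitive $\Phi$ of $\phi$ is convex and so $(s-s')\phi(s)\ge\Phi(s)-\Phi(s')$.

Thus $\langle a,v\rangle\ge\|v\|^2$, which says that $|z|^2\le\operatorname{Re}z$ on $\mathcal G$. This gives $F_2=0$ there. For $n\ge3$, concavity of $\log\cos$ gives $F_n\le\cos(\pi/n)^n$.

Now suppose that $H$ is not absorbing. Choose $t_0>0$ with $h(t_0)\ne0$, and with $h(t_0)<0$ if the class is $\mathcal M$. Choose $\delta<t_0$ so that $h$ has no zero on $[t_0-\delta,t_0+\delta]$. Let $b\not\equiv0$ be smooth and supported in $[0,\delta]$, with $0\le b\le1$. On $[0,t_0+\delta]$ put
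$$y(t)=M\operatorname{sgn}(h(t_0))\,b(t)+b(t-t_0),\qquad a=\tau\dot y+(1+c)y-h*y,$$
and let $a=0$ elsewhere. By causality, $Ha=y$ on this interval. Take
$$\phi(s)=\begin{cases}\max\{0,s\},&h(t_0)<0,\\ \max\{0,\min\{s,2-s\}\},&h(t_0)>0.\end{cases}$$

As $M\to\infty$, the second bump contributes
$$O(1)-M\Big|\int(h*b)(t)\,b(t-t_0)\,dt\Big|$$
to $\langle a,v\rangle$, and the integral here is nonzero. The first bump contributes nothing if $h(t_0)<0$. If $h(t_0)>0$, it contributes $o(M)$. Indeed, $\dot y\phi(y)$ integrates to zero and $y\phi(y)$ is bounded, while $(h*y)\phi(y)$ is $O(M)$ and vanishes outside $\{0<b<2/M\}$, a set whose measure tends to zero.

For large $M$ we obtain a point $z_0\in\mathcal G$ with $\operatorname{Re}z_0<0$. Hence $K_2<\infty=\sigma(2)$.

**Part (b).** By (3), $|H(j\omega_0)|=1$ is equivalent to $H(j\omega_0)=1$, so Lemma 2 applies. If $H$ is absorbing, (a) gives $\mu_n=0$.

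Otherwise, the point $z_0$ just constructed lies on a circle with $m>1$. Hence $\mu>0$, and we have already seen that $\mu_2>0$. By $(*)$, $\mathcal G$ contains an arc that takes every argument in $(0,\pi/2]$ and on which $|z|^2>\operatorname{Re}z$, except at $1$. Its point of argument $\pi/n$ has $|z|>\cos(\pi/n)$. For $n\ge3$ this gives $F_n(z)>\cos(\pi/n)^n$, that is, $\mu_n>0$.

**Part (c), sufficiency.** For $\eta>0$ and $0<\delta<1$, let $\phi_{\eta,\delta}\in\mathcal M$ be the odd continuous function that vanishes for $|s|\le\eta$, equals $s$ for $|s|\ge(1+\delta)\eta$, and is affine in between. Take $\phi=\phi_{\eta,\eta}$ and
$$r(t)=\sin\omega_0t,\qquad w_0=r\,1_{\{|r|<\eta\}},\qquad a=r+w_0.$$
As $\eta\to0$, $\|w_0\|^2$ is of exact order $\eta^3$ and the mean of $|w_0|$ is $O(\eta^2)$. The impulse response of $H$ is bounded and decays exponentially. Hence $Hw_0=O(\eta^2)$ uniformly, and
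$$y=r+Hw_0,\qquad e=w_0-Hw_0.$$
Since $e$ has no component at frequency $\omega_0$, we get $P=\langle e,Hw_0\rangle=O(\eta^4)$.

Outside a set of measure $O(\eta^2)$ per period, either $w=w_0=0$, or $v=0$ and $w=w_0+O(\eta^2)$. On that set, $v$, $w$ and $w_0$ are $O(\eta)$. Thus $Q$ and $\|e-w\|^2$ are $O(\eta^4)$, whereas $\|w\|^2$ is of order $\eta^3$. By (8), $\ell=2$.

**Part (c), necessity.** Suppose that $H(j\omega)=1$ only at $\omega=0$. The positive real function $1/Z$ then equals $c_0/s+Y(s)$, with $c_0>0$ and $Y$ stable and strictly proper. If $Y=0$, then $H$ is a lag and $\mu=0$. Otherwise take a minimal realization
$$\dot p=c_0e,\qquad\dot\xi=A\xi+Be,\qquad y=p+G\xi,$$
with $A$ Hurwitz. Substituting $e=a-y$ gives a minimal realization of $H$, so periodic pairs have periodic states. Note that $\dot y=e/\tau+GA\xi$. By the positive real lemma, there is a positive definite quadratic form $U(p,\xi)$ with
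$$\dot U=ey-D,\qquad D\ge0.$$
Writing a bar for the time average, we have $\overline D=P$.

Assume that $\ell=2$. Both classes are invariant under $\phi(s)\mapsto\phi(qs)/q$, so pairs may be rescaled. By (8), there is a sequence of smooth periodic pairs with
$$\|e-w\|\to0,\qquad P\to0,\qquad Q\to0,\qquad\|w\|\to1.\tag{10}$$
In particular $\langle w,y\rangle\to1$. Below, constants $C$ depend only on $H$ and on a fixed cutoff function.

*Step 1: a slowly varying envelope.* We construct periodic functions $E\ge1+|\xi|^2$ with $\overline E\le C$ and $\overline{|\dot E|}\to0$.

The function $\operatorname{Re}Y(j\omega)$ is nonnegative and rational. It is not identically zero, since $Y\neq0$ is stable and strictly proper. Let $\omega_1,\dots,\omega_N$ be its real zeros. For small $\epsilon>0$, let $\xi_k$ be the part of the Fourier series of $\xi$ with frequencies within $\epsilon$ of $\omega_k$, and let $\xi_0$ be the remainder. We have
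$$P=\sum_\omega\operatorname{Re}Y(j\omega)\,|\hat e(\omega)|^2,\qquad|\hat\xi(\omega)|\le\frac{C|\hat e(\omega)|}{1+|\omega|}.$$
Splitting the remaining frequencies at $|\omega|=1/\epsilon$ gives $\|\xi_0\|^2\le C_\epsilon P+C\epsilon^2$. Put
$$E=1+(N+1)\sum_{k=0}^N|\xi_k|^2.$$
Then $E\ge1+|\xi|^2$ and $\overline E\le C$. For $k\ge1$,
$$\frac d{dt}|\xi_k|^2=2\operatorname{Re}\,\xi_k^*(\dot\xi_k-j\omega_k\xi_k),\qquad\|\dot\xi_k-j\omega_k\xi_k\|\le\epsilon\|\xi_k\|.$$
Also $\|\dot\xi_0\|\le\|\dot\xi\|\le C$. Hence $\overline{|\dot E|}\le C(\epsilon+\|\xi_0\|)$. It remains to let $\epsilon\to0$ sufficiently slowly along the sequence.

Now fix $L\ge1$ and put $R=L\sqrt E$. Then $|\xi|\le R/L$, $\|R\|$ is bounded, and $\overline{|R\dot R|}\to0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$.

*Step 2: large outputs.* Consider the truncated Popov integral
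$$W(y,R)=\int_0^y\big(1-\chi(|s|/R)\big)\big(s-\phi(s)\big)\,ds.$$
The sector condition gives $|\partial W/\partial R|\le CR$. Since $W(y(t),R(t))$ is periodic,
$$\overline{(1-\chi(|y|/R))\,w\dot y}\to0.$$
Wherever the integrand is nonzero, $|\xi|\le|y|/L$. Substituting $\dot y=e/\tau+GA\xi$ and using (10), we obtain
$$\overline{w^21_{\{|y|\ge2R\}}}\le\frac CL\langle w,y\rangle+o(1)=\frac CL+o(1).\tag{11}$$

*Step 3: small outputs.* Since $p=y-G\xi$, there is a constant $C_1$ such that $|y|\le2R$ implies $U\le C_1R^2$. Put $\Gamma(s)=\int_0^s\chi$ and $\tilde\chi=\chi(U/(C_1R^2))$. The function $\Gamma(s)-s\chi(s)$ is bounded, so
$$\frac d{dt}\Big[C_1R^2\,\Gamma\Big(\frac U{C_1R^2}\Big)\Big]=\tilde\chi\,(ey-D)+O(|R\dot R|).$$
Averaging gives $\overline{\tilde\chi ey}\to0$.

Where $\tilde\chi\ne0$ we have $|y|\le CR$, so $\|\tilde\chi y\|$ is bounded. By (10) we may replace $e$ with $w$ in the last average. Since $wy\ge w^2$,
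$$\overline{w^21_{\{|y|\le2R\}}}\to0.\tag{12}$$
Together, (10)–(12) give $1\le C/L$, which is false for large $L$. Hence $\ell<2$ and $\mu<1$.

**Part (d).** Now $Z(j\omega)=jX(\omega)$ with $X$ real and odd. Foster's expansion reads
$$\frac1{Z(s)}=\frac{c_0}s+\sum_k\frac{c_ks}{s^2+\omega_k^2},\qquad c_0\ge0,\quad c_k,\omega_k>0,$$
and the sum is nonempty because $H$ is not a lag. Rescale time so that the largest $\omega_k$ is $1$. Then $X(1)=0$, $X'(1)>0$, $0<X(\omega)<\infty$ for $\omega>1$, and $X(\omega)=\tau\omega+O(1/\omega)$ at infinity.

Fix a small closed interval $\Omega$ around $1$ on which $X$ is invertible. Uniformly for $\omega\in\Omega$, $|k|\ge3$ and $0<\lambda<1$,
$$\frac{jk}{\lambda+jX(k\omega)}=\frac1{\tau\omega}+O(1/|k|).\tag{13}$$

Let $n$ be large, so that $\lambda=\tan^2\theta$ is small, and fix $0<\delta<1$. In the variable $s=\omega t$ we seek $y=\sin s+p(s)$ such that $w=y-\phi_{\eta,\delta}(y)$ satisfies
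$$(\lambda+jX(k\omega))\,\hat y_k=(1+\lambda)\,\hat w_k\quad\text{for all odd }k.\tag{14}$$
The unknowns $(p,\omega,\eta)$ range over the set defined by the following conditions:

- $p$ is real, satisfies $p(s+\pi)=-p(s)$, and has no first harmonic;
- $|p|\le\lambda^{2/5}$, and $p$ has Lipschitz constant at most $1/4$;
- $\omega\in\Omega$ and $\lambda/10\le\eta^3\le10\lambda$.

This set is convex and compact in the uniform norm. All estimates below are uniform in $\delta$.

Since $\lambda^{2/5}=o(\eta)$, the set $\{|y|\le2\eta\}$ consists of two intervals per period, on which $1/2\le|y'|\le2$. The function $w$ is supported there, satisfies $|w|\le\eta$, and has only odd harmonics. It follows that
$$\|w\|=O(\eta^{3/2}),\qquad\tfrac23\eta^3\le\int_0^{2\pi}wy\,ds\le16\eta^3,\qquad\int_0^{2\pi}wp\,ds=o(\eta^3).$$
Define real numbers $I$ and $J$ by
$$I+jJ=(1+\lambda)\frac{\hat w_1}{\hat y_1}=\frac{1+\lambda}\pi\int_0^{2\pi}w\,(\sin s+j\cos s)\,ds.$$
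For small $\lambda$ we then have $\eta^3/10\le I\le10\eta^3$ and $J=O(\eta^2)$.

Let $\tilde p$ have the Fourier coefficients $(1+\lambda)\hat w_k/(\lambda+jX(k\omega))$ for odd $|k|\ge3$, and no others. By (13) and the Cauchy–Schwarz inequality,
$$\sup|\tilde p|\le C\|w\|=O(\lambda^{1/2}),\qquad\sup|\tilde p'|\le C\big(\sup|w|+\|w\|\big)=O(\eta).$$
Thus, for all $\lambda$ below a bound independent of $\delta$, the continuous map
$$(p,\omega,\eta)\mapsto\big(\tilde p,\ X^{-1}(J),\ \eta(\lambda/I)^{1/3}\big)$$
takes the set into itself. Schauder's theorem provides a fixed point, and a fixed point solves (14).

Put $v=\phi_{\eta,\delta}(y)$ and $a=(1-\lambda)v+2w$. Equation (14) says that $y=Ha$. Equality in (3) gives $\langle a-y,y\rangle=0$, that is,
$$\|w\|^2=\lambda\|v\|^2-(1-\lambda)\langle v,w\rangle.$$
The product $vw$ is supported where $\eta\le|y|\le(1+\delta)\eta$, and $|y'|\ge1/2$ there. Hence $\langle v,w\rangle=O(\delta)$, while $\|v\|$ stays bounded away from zero. Letting $\delta\to0$ with $n$ fixed gives (9) in the limit. Therefore $z_*\in\mathcal G$ for both classes, and $\mu_n=1$. $\Box$
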